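\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\RCV}{\operatorname{RCV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Rotated Cross-Validation for Gaussian Mixture Model Selection: From Accurate Classification to Accurate Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for selecting the number of components of a high-dimensional Gaussian mixture are usually tied to one covariance structure or one kind of sparsity. We introduce a criterion, rotated cross-validation (RCV), that can be built from any supervised learner. Suppose that the mixing proportions exceed a known positive constant and that the learner, given $n$ labelled observations, has error below a small constant with high probability. From $(1+\delta)n$ \emph{unlabelled} observations, RCV then finds the number of components with high probability. Its clustering risk is at most $1+\delta$ times the risk of the learner, plus a multiple of the learner's failure probability and a term polynomially small in $n$. The constants depend on $\delta$, but not on the dimension, the means or the covariance matrices. Thus, over every family of such mixtures, minimax clustering and classification risks agree up to a constant factor, a polynomially small term and a factor $1+\delta$ in sample size. RCV takes exponential time. A polynomial-time variant finds the number of components from a list of fitted models, provided that one of them is sufficiently accurate.
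\end{abstract}

\section{Introduction}

Let $x_1,\ldots,x_N\in\mathbb{R}^p$ be independent draws from the mixture
\begin{equation}\label{eq:mix}
\sum_{g=1}^G\pi_gP_g,\qquad P_g=\mathcal{N}(\mu_g,\Sigma_g),
\end{equation}
and let $z_i$ denote the unobserved component of $x_i$. Model-based clustering has to find $G$, together with a rule that assigns observations to components.

In fixed dimension and under regularity conditions, the Bayesian information criterion (BIC) selects $G$ consistently (Keribin, 2000). When $p$ is large, it tends to select too few components. Pan and Shen (2007) responded with a LASSO penalty on the means, for a common diagonal covariance matrix. Bhattacharya and McNicholas (2012) developed a LASSO-penalized BIC for the factor-analytic family of McNicholas and Murphy (2008). They also set a wider goal: a criterion with asymptotic guarantees that is not confined to any particular model. Their theorem concerns a shrinking neighbourhood of the true parameter.

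Later work in high dimensions treats specific models. Yao et al.\ (2022) study sparse means, and Qing (2026) thresholds singular values under a Euclidean separation condition. Gassiat and Naulet (2026) obtain minimax rates for estimating $G$ in location mixtures with identity covariance.

When $G$ is known, a common pattern has emerged. Once the components are well separated, clustering can be as accurate as classification, in which the training labels are revealed. Ndaoud (2022) proved a sharp result of this kind for two isotropic components. Related results cover sparse discriminant directions (Cai et al., 2019), high-dimensional relaxations of $K$-means (Giraud and Verzelen, 2019) and anisotropic components in moderate dimension (Chen and Zhang, 2024). Each proof uses the structure of its model. It is natural to ask whether the pattern holds for \emph{every} family of Gaussian mixtures, and whether it survives when $G$ is unknown.

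We show that it does, provided that the mixing proportions are bounded below and the supervised error is below a small constant. The loss is a factor $1+\delta$ in the sample size and in the leading term of the risk. No condition is placed on $p$, the means or the covariance matrices, and the parameters need not be estimable. An upper bound for a supervised problem therefore becomes an upper bound for model selection and clustering. The result concerns statistical information, not computation, and it does not cover heavily overlapping components.

The criterion draws on several earlier ideas. Searching for labels that a supervised method finds easy goes back at least to Xu et al.\ (2004). Ashtiani et al.\ (2018) enumerate labellings to learn mixture densities, which requires the component densities to be learnable. Tibshirani and Walther (2005) choose the number of clusters by predictability. Predictability or resampling stability alone cannot identify that number, because a wrong partition may be perfectly reproducible (Ben-David et al., 2006). We add the invariance that underlies rotation tests (Langsrud, 2005). Label-free risk estimation was studied by Balasubramanian et al.\ (2011) for linear rules, and by Steinhardt and Liang (2016) under conditional independence.

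Section~\ref{sec:method} defines the criterion, and Section~\ref{sec:asymp} states its properties. Section~\ref{sec:ill} applies them to sparse and dense high-dimensional mixtures, and Section~\ref{sec:disc} discusses the limitations. The inequalities behind the criterion and the proofs of its properties are in the appendices.

\section{Method}\label{sec:method}

Let $w\in(0,1/2]$ be a lower bound on the mixing proportions. Put $K=\lfloor1/w\rfloor$ and $[k]=\{1,\ldots,k\}$. A \emph{classifier} is a Borel map $h:\mathbb{R}^p\to[K]$. Its error on a new labelled observation $(x,z)$ is
$$\err(h)=\min_\sigma\Prob\{\sigma(h(x))\ne z\},$$
where $\sigma$ ranges over the permutations of $[K]$. A \emph{learner} is any measurable rule that turns $n$ points, with labels in $[K]$, into a classifier. For example, it may fit a penalized factor model to each class and return the resulting discriminant rule.

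For $r\ge1$, define
$$\Sph_r=\Big\{a\in\mathbb{R}^r:\ \sum_ia_i=1,\ \sum_ia_i^2=1\Big\},\qquad x_a=\sum_{i=1}^ra_ix_i.$$
Let $\mathbb{O}_r$ be the group of orthogonal $r\times r$ matrices that fix the vector of ones. Each row of a Haar-distributed element of $\mathbb{O}_r$ is uniform on the sphere $\Sph_r$. The law of $r$ independent draws from a Gaussian distribution is invariant under $\mathbb{O}_r$. In particular, $x_a$ has that same Gaussian distribution, whatever its mean and covariance.

For a set $J$ of at least $r$ observations and a Borel set $E$, let $U_r(J,E)$ be the probability that $x_a\in E$ when $r$ points are drawn from $J$ without replacement and $a$ is uniform on $\Sph_r$. This is a U-statistic of order $r$. For $r=1$, it is the proportion of $J$ that lies in $E$.

Split $N=Fm$ observations into $F$ folds of size $m$. Put $n=(F-1)m$, so that $N/n=1+1/(F-1)$. A \emph{candidate} consists of
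\begin{itemize}
\item a number $k\le K$;
\item a labelling $u\in[k]^N$ that uses each label at least $wm/2$ times in each fold;
\item permutations $\sigma_1,\ldots,\sigma_F$ of $[K]$.
\end{itemize}
Given a candidate, train the learner on the observations outside fold $f$ with the labels $u$, and compose the result with $\sigma_f$. Call this classifier $h_f$. If the learner is randomized, one seed per fold is drawn in advance and used for all candidates. Let $T_{fl}$ be the set of observations in fold $f$ with $u_i=l$. The rotated cross-validation error is
\begin{equation}\label{eq:rcv}
\RCV_r(f)=\sum_{l=1}^k\frac{|T_{fl}|}{m}\,U_r\big(T_{fl},\{h_f\ne l\}\big).
\end{equation}

Thus $\RCV_1$ is the ordinary cross-validation error. It can be very small for a labelling that cuts one Gaussian in half. For larger $r$, the rotated points from each half cross the cut, and the split is exposed.

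Given $r_1$, $r_2$, $\lambda$ and $\delta$, selection has two stages.
\begin{enumerate}
\item Call a candidate \emph{stable} if $\RCV_{r_2}(f)\le\lambda$ for every $f$. Let $\hat G$ be the largest $k$ among the stable candidates.
\item Among the stable candidates with $k=\hat G$, choose one that minimizes
\begin{equation}\label{eq:S}
S=\frac1F\sum_{f=1}^F\Big\{\RCV_{r_1}(f)+\frac{\delta}{6}\RCV_1(f)\Big\}.
\end{equation}
Return $\hat h=h_f$ for a fold $f$ chosen uniformly at random.
\end{enumerate}
If $wm/2<\max(r_1,r_2)$, or if no candidate is stable, return $\hat G=1$ and a constant classifier.

\section{Asymptotic Properties}\label{sec:asymp}

\subsection{Properties}

We make two assumptions.
\begin{enumerate}[I]
\item The observations are independent draws from \eqref{eq:mix}. The means and the positive semidefinite covariance matrices are arbitrary.
\item $\pi_g\ge w$ for every $g$.
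\end{enumerate}
Let $\varepsilon_n$ be the error of the classifier that the learner produces from $n$ observations with their \emph{true} labels. This is a random variable.

\begin{theorem}\label{thm:main}
Fix $w\in(0,1/2]$, an integer $F\ge2$, $\delta\in(0,1]$ and $\nu\ge1$. There are $r_1$, $r_2$, $\lambda>0$ and $C$, depending only on these four numbers, such that the following hold for every $p$, every $m$, every learner and every mixture satisfying I and II. Write $q_n=\Prob(\varepsilon_n>\lambda/2)$.

\medskip\noindent\textbf{Part a.}
$$\Prob(\hat G>G)\le Ce^{-n/C}\qquad\text{and}\qquad\Prob(\hat G\ne G)\le Fq_n+Ce^{-n/C}.$$

\noindent\textbf{Part b.}
$$\E\,\err(\hat h)\le(1+\delta)\,\E\,\varepsilon_n+Fq_n+Cn^{-\nu}.$$
\end{theorem}

Overestimation is therefore exponentially unlikely for any learner. Moreover, $\hat G$ is consistent along every sequence of such mixtures for which $\varepsilon_n\to0$ in probability, however fast $p$ grows. Taking $F$ large makes $N/n$ as close to $1$ as desired.

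For a family $\mathcal{M}$ of mixtures, let $R^{\rm lab}_n(\mathcal{M})$ and $R^{\rm unl}_n(\mathcal{M})$ be the values of $\inf_{\hat h}\sup_{\mathcal{M}}\E\,\err(\hat h)$ for procedures that use $n$ labelled and $n$ unlabelled observations, respectively. Randomization is allowed, and $G$ may vary over $\mathcal{M}$.

\begin{corollary}\label{cor:minimax}
For every $w$, $\delta>0$ and $\nu\ge1$ there is a $C$ with the following property. For every $p$, every $n$ and every family $\mathcal{M}$ of mixtures on $\mathbb{R}^p$ satisfying I and II,
$$R^{\rm lab}_N(\mathcal{M})\le R^{\rm unl}_N(\mathcal{M})\le C\big\{R^{\rm lab}_n(\mathcal{M})+n^{-\nu}\big\},\qquad N=\lceil(1+\delta)n\rceil.$$
The same upper bound is attainable for the expected proportion of the $N$ observations that are themselves mislabelled, up to a permutation of the labels. In particular, if $nR_n^{\rm lab}\to0$, then all $N$ labels can be recovered with probability tending to one.
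\end{corollary}

The difficulty in Theorem~\ref{thm:main} is that about $K^{Fm}$ labellings are tested on folds of only $m$ points. Ordinary concentration bounds cannot pay for so many comparisons. Lemma~\ref{lem:global} shows that rotated points nearly miss a set of Gaussian measure $1/2$ with probability at most $e^{-Mm}$, where $M$ can be made \emph{arbitrarily large}. This forces every stable labelling with $G$ clusters to be close to the truth. Lemma~\ref{lem:local} shows that the measure $\eta$ of a small set is appreciably underestimated with probability at most $2\exp(-cm\eta^\kappa)$, where $\kappa$ can be made arbitrarily small. Counting the original points would give only $\kappa=1$. The smaller exponent controls the labellings near the truth.

\subsection{Choice of $\lambda$}

Some accuracy requirement is necessary in Theorem~\ref{thm:main}. Consider an equal mixture of $\mathcal{N}(\pm\mu,I_p)$, with $\|\mu\|^2=\frac12\sqrt{p/n}$, $n\to\infty$ and $p/n\to\infty$. Given labels, the linear rule based on the signed sample mean has error tending to $\Phi(-1/2)<1/2$.

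Now take $N\le2n$ unlabelled points, and give $\mu$ coordinates of equal size with independent random signs. Let $T$ be a sum of $N$ independent signs. As in Banks et al.\ (2018), the likelihood ratio with respect to $\mathcal{N}(0,I_p)^{\otimes N}$ has second moment at most
$$\E\exp\{T^2\|\mu\|^4/(2p)\}\le(1-N\|\mu\|^4/p)^{-1/2}\le\sqrt2.$$
Hence $G=1$ and $G=2$ cannot be distinguished consistently. Classification that is merely better than chance does not suffice.

The value of $\lambda$ produced by our proof is extremely small. When the task is only to compare models that have already been fitted, four-point rotations give a threshold that is polynomial in $w$.

Let $h^{(1)},\ldots,h^{(B)}$ be classifiers fitted on other data, for instance over a grid of component numbers, factor numbers and LASSO penalties. Take $m$ new observations, with $m$ divisible by $4$, and divide them into quadruples. Draw an independent uniform $a\in\Sph_4$ for each quadruple. Let $\hat I(h)$ be the proportion of quadruples for which
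\begin{equation}\label{eq:event}
h(x_1)=h(x_2)=h(x_3)=h(x_4)\ne h(x_a).
\end{equation}
Let $k(h)$ be the number of labels that $h$ gives to at least $wm/2$ of the observations. With $\lambda_0=2^{-17}w^{12}$, let $\tilde G$ be the largest $k(h^{(j)})$ for which $\hat I(h^{(j)})\le\lambda_0$. Put $\tilde G=1$ if there is no such $j$.

\begin{theorem}\label{thm:list}
Under I and II, with probability at least $1-3BK\exp(-\lambda_0m/24)$, both of the following hold: $\tilde G\le G$; and $\tilde G=G$ if $\min_j\err(h^{(j)})\le\lambda_0/10$.
\end{theorem}

Each classifier is evaluated $5m/4$ times. The required sample size is polynomial in $1/w$, logarithmic in $B$ and free of $p$. In this result, $G$ may therefore grow as a power of the sample size.

\section{Illustrations}\label{sec:ill}

\subsection{Overview}

To apply Theorem~\ref{thm:main}, it is enough to analyze a learner that is given the correct labels. We give two examples. In both, I and II hold with $w$ fixed, $N\to\infty$, and the dimension and the parameters may vary with $N$. We take $F=2$. The learner compares the classes in pairs and returns a class that wins all its comparisons, if there is one. All classes have at least $wn/2$ training points, except with exponentially small probability.

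\subsection{Sparse separation}

Suppose that the $\Sigma_g$ are positive definite. Put $s_g(\beta)=(\beta^\top\Sigma_g\beta)^{1/2}$ and
$$\Delta=\min_{g\ne g'}\ \max_{1\le\|\beta\|_0\le s}\frac{\beta^\top(\mu_g-\mu_{g'})}{s_g(\beta)+s_{g'}(\beta)}.$$

\begin{corollary}
Suppose that $s$ is given, $s\log(ep/s)=o(N)$ and $\Delta\to\infty$. For any fixed $\nu\ge1$, RCV with a suitable learner satisfies $\Prob(\hat G\ne G)=O(N^{-\nu})$ and
$$\E\,\err(\hat h)\le\exp\{-(1-o(1))\Delta^2/2\}+O(N^{-\nu}).$$
\end{corollary}

\begin{proof}
Choose $\xi\to0$ with $n\xi^2\gg s\log(ep/s)+\log n$. The singular values of an $n'\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt{n'}$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Apply this bound to the whitened data on each support, and a chi-squared bound to their mean. With probability $1-O(n^{-\nu})$, the sample means and standard deviations satisfy
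$$|\beta^\top(\hat\mu_g-\mu_g)|\le\xi s_g(\beta),\qquad|\hat s_g(\beta)-s_g(\beta)|\le\xi s_g(\beta)$$
for all $g$ and all $s$-sparse $\beta$.

For a pair $g,g'$, let $\hat\beta$ maximize the sample version of the ratio defining $\Delta$. The maximum $\hat\Delta$ is at least $(\Delta-\xi)/(1+\xi)$. Threshold $\hat\beta^\top x$ at
$$\hat\beta^\top\hat\mu_g-\hat\Delta\hat s_g(\hat\beta)=\hat\beta^\top\hat\mu_{g'}+\hat\Delta\hat s_{g'}(\hat\beta).$$
Both error probabilities are at most $\Phi\{\xi-(1-\xi)\hat\Delta\}$. Sum over the pairs and apply Theorem~\ref{thm:main}.
\end{proof}

This covers well-separated sparse means with factor-analytic covariance matrices, and equally with unequal full ones. No covariance structure or number of factors has to be selected. For two components with a common covariance matrix and an $s$-sparse discriminant direction, $\Delta^2/2$ is the exponent of the Bayes error.

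\subsection{Dense separation}

Let $\phi$ be a given map into a Euclidean space, with mean $b_g$ and finite covariance matrix $\Gamma_g$ under $P_g$.

\begin{corollary}
If
$$\min_{g\ne g'}\|b_g-b_{g'}\|^2\gg\max_g\big(\|\Gamma_g\|_{\rm op}+N^{-1/2}\|\Gamma_g\|_{\rm F}\big),$$
then RCV with a suitable learner satisfies $\Prob(\hat G\ne G)\to0$ and $\E\,\err(\hat h)\to0$.
\end{corollary}

\begin{proof}
Let $\hat b_g$ and $\tilde b_g$ be the averages of $\phi$ over two halves of class $g$. Compare $g$ with $g'$ by the sign of
$$\big\langle\phi(x)-(\hat b_g+\hat b_{g'})/2,\ \tilde b_g-\tilde b_{g'}\big\rangle.$$
Given the labels, the two arguments are independent. With $D=b_g-b_{g'}$ and $x\sim P_g$, the statistic has mean $\|D\|^2/2$ and variance
$$O\big(\|D\|^2\max_j\|\Gamma_j\|_{\rm op}+n^{-1}\max_j\|\Gamma_j\|_{\rm F}^2\big).$$
Chebyshev's inequality gives $\E\,\varepsilon_n\to0$, and Theorem~\ref{thm:main} applies.
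\end{proof}

For $\phi(x)=x$, this is the separation scale found by Giraud and Verzelen (2019) for known $G$. The choice $\phi(x)=xx^\top$ covers components that share a mean and differ only in their covariance matrices.

\section{Discussion}\label{sec:disc}

For Gaussian mixtures with proportions bounded below and small supervised error, a small proportional increase in sample size compensates for knowing neither the labels nor the number of components. The dimension enters only through the performance of the learner. The criterion counts no parameters, so it has no penalty that grows with $p$.

The method has clear limitations. The proofs use exact Gaussianity. The constants in Theorem~\ref{thm:main} are far too conservative for numerical use, and we report no experiments. The search is exhaustive. A polynomial-time version for all learners seems unlikely, because there is evidence that sparse clustering is computationally hard in regimes where the supervised problem is easy (L\"offler et al., 2022). Theorem~\ref{thm:list} is fast, but it needs an accurate fit to be on the list.

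Two questions remain. One is the largest supervised error at which Part a can hold. The other is whether an analogue exists for heavy-tailed or skewed components.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ashtiani, H., S. Ben-David and A. Mehrabian (2018). Sample-efficient learning of mixtures. \emph{AAAI}.

Balasubramanian, K., P. Donmez and G. Lebanon (2011). Unsupervised supervised learning II. \emph{Journal of Machine Learning Research} 12.

Banks, J., C. Moore, R. Vershynin, N. Verzelen and J. Xu (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Transactions on Information Theory} 64.

Ben-David, S., U. von Luxburg and D. P\'al (2006). A sober look at clustering stability. \emph{COLT}.

Bhattacharya, S. and P. D. McNicholas (2012). A LASSO-penalized BIC for mixture model selection. arXiv:1211.6451.

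Cai, T. T., J. Ma and L. Zhang (2019). CHIME: clustering of high-dimensional Gaussian mixtures with EM algorithm and its optimality. \emph{Annals of Statistics} 47.

Chen, X. and A. Y. Zhang (2024). Achieving optimal clustering in Gaussian mixture models with anisotropic covariance structures. \emph{NeurIPS}.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1.

Gassiat, \'E. and Z. Naulet (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

Giraud, C. and N. Verzelen (2019). Partial recovery bounds for clustering with the relaxed $K$-means. \emph{Mathematical Statistics and Learning} 1.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58.

Keribin, C. (2000). Consistent estimation of the order of mixture models. \emph{Sankhy\=a A} 62.

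Kindler, G. and R. O'Donnell (2012). Gaussian noise sensitivity and Fourier tails. \emph{Conference on Computational Complexity}.

Klartag, B. and O. Regev (2011). Quantum one-way communication can be exponentially stronger than classical communication. \emph{STOC}.

Langsrud, \O. (2005). Rotation tests. \emph{Statistics and Computing} 15.

L\"offler, M., A. S. Wein and A. S. Bandeira (2022). Computationally efficient sparse clustering. \emph{Information and Inference} 11.

McNicholas, P. D. and T. B. Murphy (2008). Parsimonious Gaussian mixture models. \emph{Statistics and Computing} 18.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. \emph{Annals of Statistics} 50.

Nelson, E. (1973). The free Markoff field. \emph{Journal of Functional Analysis} 12.

Pan, W. and X. Shen (2007). Penalized model-based clustering with application to variable selection. \emph{Journal of Machine Learning Research} 8.

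Qing, H. (2026). Fast estimation of Gaussian mixture components via centering and singular value thresholding. arXiv:2604.19091.

Raghavendra, P. and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}.

Steinhardt, J. and P. Liang (2016). Unsupervised risk estimation using only conditional independence structure. \emph{NIPS}.

Tibshirani, R. and G. Walther (2005). Cluster validation by prediction strength. \emph{Journal of Computational and Graphical Statistics} 14.

Xu, L., J. Neufeld, B. Larson and D. Schuurmans (2004). Maximum margin clustering. \emph{NIPS}.

Yao, D., F. Xie and Y. Xu (2022). Bayesian sparse Gaussian mixture model in high dimensions. arXiv:2207.10301.

\endgroup

\appendix

\section{Derivation of the Rotation Inequalities}

Throughout this appendix, $\gamma$ is any Gaussian law on $\mathbb{R}^p$. Because $\sum_ia_i=1$, forming $x_a$ commutes with affine maps. By pulling sets back under $y\mapsto\mu+\Sigma^{1/2}y$, we may take $\gamma=\mathcal{N}(0,I_p)$ in the proofs.

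We use three standard facts. Let $y,y'$ be jointly Gaussian standard vectors with cross-covariance $\rho I_p$. First, if $\varphi=\sum_d\varphi_d$ is the Hermite decomposition of $\varphi\in L^2(\gamma)$, then $\E\,\varphi(y)\varphi(y')=\sum_d\rho^d\|\varphi_d\|_2^2$. Second, hypercontractivity (Nelson, 1973) gives
\begin{equation}\label{eq:hyper}
\Prob(y\in E,\ y'\in E)\le\gamma(E)^{2/(1+|\rho|)}.
\end{equation}
Third, let $U$ be a U-statistic of order $r$ on $m$ i.i.d.\ points, and let $Y$ be the same statistic on $b$ points, where $r\le b\le m$. Then $U$ is the average, over orderings of the points, of a mean of $\lfloor m/b\rfloor$ independent copies of $Y$. As in Hoeffding (1963), the inequalities of Jensen and Markov give
\begin{equation}\label{eq:block}
\Prob(U\le s)\le\big(e^{ts}\,\E\,e^{-tY}\big)^{\lfloor m/b\rfloor},\qquad t>0.
\end{equation}

The first lemma says that no set of intermediate measure is nearly closed under rotation.

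\begin{lemma}\label{lem:iso}
Let $x_1,\ldots,x_4$ be independent with law $\gamma$, and let $a$ be independent and uniform on $\Sph_4$. For every Borel set $A$ with $\gamma(A)=\alpha$,
$$\iota(A):=\Prob(x_1,\ldots,x_4\in A,\ x_a\notin A)\ge2^{-10}\alpha^7(1-\alpha)^2.$$
\end{lemma}

\begin{proof}
Assume that $0<\alpha<1$. Put $W(x)=\prod_{i=1}^4\one_A(x_i)$, and define the bounded function $v$ by
$$\int v\varphi\,d\gamma=\alpha^{-3}\,\E\{W(x)\varphi(x_a)\}.$$
We show that $v$ is smooth, and that it is close to $\one_A$ when $\iota(A)$ is small.

For independent uniform $a,a'\in\Sph_4$, the inner product $\langle a,a'\rangle$ is uniform on $[-1/2,1]$. This holds because $\Sph_4$ is a two-dimensional sphere with squared radius $3/4$, centred at $(1,1,1,1)/4$. The $d$th moment of this inner product lies between $0$ and $1/(d+1)$. Averaging $\varphi(x_a)$ over $a$ and applying the Cauchy--Schwarz inequality, with $\|W\|_2=\alpha^2$, gives
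$$\Big|\int v\varphi\,d\gamma\Big|\le\alpha^{-1}\Big(\sum_d\frac{\|\varphi_d\|_2^2}{d+1}\Big)^{1/2}.$$
By duality, $\sum_d(d+1)\|v_d\|_2^2\le\alpha^{-2}$. Hence, if $y,y'$ have correlation $\cos\theta$ with $0\le\theta\le\pi/2$,
\begin{equation}\label{eq:smooth}
\E\{v(y)-v(y')\}^2=2\sum_d(1-\cos^d\theta)\|v_d\|_2^2\le\theta^2\alpha^{-2}.
\end{equation}

Next, let $R$ be Haar-distributed on $\mathbb{O}_4$. For $|\varphi|\le1$,
$$\alpha^3\int(v-\one_A)\varphi\,d\gamma=\E\big[\{W(x)-W(Rx)\}\varphi((Rx)_1)\big]\le2\,\Prob\{W(x)=1,\ W(Rx)=0\}.$$
A union bound over the four rows of $R$ shows that the right side is at most $8\iota(A)$. Thus $\|v-\one_A\|_1\le8\iota(A)\alpha^{-3}$.

If $\one_A(y)\ne\one_A(y')$, then either $|v-\one_A|\ge1/4$ at one of the two points, or $|v(y)-v(y')|\ge1/2$. By Markov's inequality and \eqref{eq:smooth},
$$\Prob\{\one_A(y)\ne\one_A(y')\}\le64\,\iota(A)\alpha^{-3}+4\theta^2\alpha^{-2}.$$
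We finish with the subadditivity argument of Kindler and O'Donnell (2012). Join two independent Gaussian vectors $y_0,y_1$ by the path $y_0\cos t+y_1\sin t$, in $j$ steps of angle $\theta=\pi/(2j)$. With $\beta=\alpha(1-\alpha)$, a union bound over the steps gives
$$2\beta\le64j\,\iota(A)\alpha^{-3}+\frac{10}{j\alpha^2}.$$
Take $j=\lceil10/(\alpha^2\beta)\rceil\le11/(\alpha^2\beta)$. Then $\iota(A)\ge\alpha^5\beta^2/704$.
\end{proof}

The next lemma is related to the theorem of Klartag and Regev (2011) on sampling a set by a random subspace. Here we need only a lower bound on the sampled measure, but with an arbitrarily large exponential rate.

\begin{lemma}\label{lem:global}
For every $M\ge1$ there are $r$ and $\epsilon>0$, depending only on $M$, with the following property. If $\gamma(E)\ge1/2$ and $J$ consists of $m\ge r$ independent draws from $\gamma$, then
$$\Prob\{U_r(J,E)\le\epsilon\}\le e^{-Mm}.$$
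\end{lemma}

\begin{proof}
Define
$$M'=8M,\qquad\alpha=\tfrac14e^{-16M'},\qquad\iota_0=2^{-14}\alpha^7,\qquad j_0=\lceil2/\iota_0\rceil.$$
Put $\zeta_0=1/2$, $\zeta_{j+1}=\iota_0\zeta_j^4/4$ and $\xi=\zeta_{j_0}$. Choose $r\ge8$ so that $16M'/\lfloor r/8\rfloor\le\xi^2$. Let $Y=U_r(\{x_1,\ldots,x_r\},E)$. We first prove that
\begin{equation}\label{eq:section}
\Prob(Y\le\xi/10)\le e^{-M'r}.
\end{equation}

Suppose not, and let $\mathsf{Q}$ be $\gamma^{\otimes r}$ conditioned on $\{Y\le\xi/10\}$. Since $Y$ is $\mathbb{O}_r$-invariant, so is $\mathsf{Q}$. In particular, $\mathsf{Q}$ is exchangeable and gives every $x_a$ the same law. Therefore
\begin{equation}\label{eq:contra}
\mathsf{Q}(x_i\in E)=\E_{\mathsf{Q}}Y\le\xi/10\quad\text{for all }i,\qquad\KL(\mathsf{Q}\,\|\,\gamma^{\otimes r})\le M'r.
\end{equation}

\emph{Conditioning makes four points nearly independent.} This step uses the device of Raghavendra and Tan (2012). For $0\le k<r$, let $D_k$ be the expected divergence from $\gamma$ of the conditional law of $x_{k+1}$ given $x_1,\ldots,x_k$, under $\mathsf{Q}$. By exchangeability and convexity, $D_k$ is nondecreasing. By the chain rule, $\sum_kD_k\le M'r$. Hence $0\le D_k\le2M'$ for $k\le r/2$, and some $k\le r/2-4$ satisfies
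$$D_{k+4}-D_k\le2M'/\lfloor r/8\rfloor.$$
Given $x_1,\ldots,x_k$, let $Q_4$ be the conditional law of the next four points, and let $Q$ be their common marginal law. The chain rule gives
$$\E\,\KL(Q_4\,\|\,Q^{\otimes4})=\sum_{j=0}^3D_{k+j}-4D_k\le8M'/\lfloor r/8\rfloor\le\xi^2/2.$$
Apply Markov's inequality to this divergence and to $\KL(Q\|\gamma)$, and then apply Pinsker's inequality. With probability at least $1/2$ over $x_1,\ldots,x_k$,
$$\KL(Q\,\|\,\gamma)\le8M'\qquad\text{and}\qquad\|Q_4-Q^{\otimes4}\|_{\rm TV}\le\xi.$$
Fix such values of $x_1,\ldots,x_k$. The law $Q_4$ is $\mathbb{O}_4$-invariant, so $x_a$ has law $Q$ under it. It follows that, for uniform $a\in\Sph_4$ and every Borel set $V$,
\begin{equation}\label{eq:almost}
\Prob_{Q^{\otimes4}}(x_a\in V)\le Q(V)+\xi.
\end{equation}

\emph{The level sets of $Q$ grow.} Let $A_j=\{dQ/d\gamma\ge\zeta_j\}$. These sets increase, and $Q(A_j^c)\le\zeta_j$. In particular, $Q(A_0)\ge1/2$. The inequality
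$$\KL(Q\|\gamma)\ge Q(A_0)\log\{1/\gamma(A_0)\}-\log2$$
then gives $\gamma(A_0)\ge\alpha$.

On $A_j^4$, the density of $Q^{\otimes4}$ with respect to $\gamma^{\otimes4}$ is at least $\zeta_j^4$. For $j<j_0$, inequality \eqref{eq:almost} therefore gives
$$\Prob_{\gamma^{\otimes4}}(x_1,\ldots,x_4\in A_j,\ x_a\notin A_{j+1})\le\zeta_j^{-4}(\zeta_{j+1}+\xi)\le\iota_0/2.$$
Since $x_a\sim\gamma$ under $\gamma^{\otimes4}$, we obtain
$$\iota(A_j)\le\iota_0/2+\gamma(A_{j+1}\setminus A_j).$$
Suppose that $\gamma(A_{j_0})\le3/4$. Lemma~\ref{lem:iso} would then give $\iota(A_j)\ge\iota_0$ for every $j<j_0$. The $j_0$ disjoint increments would each have measure at least $\iota_0/2$, and so total measure at least $1$, which is impossible.

Hence $\gamma(A_{j_0})>3/4$, and $Q(E)\ge\xi\,\gamma(E\cap A_{j_0})\ge\xi/4$. Averaging over $x_1,\ldots,x_k$ gives $\mathsf{Q}(x_{k+1}\in E)\ge\xi/8$. This contradicts \eqref{eq:contra} and proves \eqref{eq:section}.

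Finally, take $t=10M'r/\xi$ and $\epsilon=\xi/20$. By \eqref{eq:section}, $\E\,e^{-tY}\le2e^{-M'r}$. Inequality \eqref{eq:block} with $b=r$ now gives
$$\Prob\{U_r(J,E)\le\epsilon\}\le\big(2e^{-M'r/2}\big)^{\lfloor m/r\rfloor}\le\big(e^{-M'r/4}\big)^{m/(2r)}=e^{-Mm}.$$
This completes the proof.
\end{proof}

\begin{lemma}\label{lem:local}
For every $\kappa,\delta\in(0,1)$ there are $r$ and $c>0$, depending only on $\kappa$ and $\delta$, with the following property. If $\gamma(E)=\eta>0$ and $J$ consists of $m\ge r$ independent draws from $\gamma$, then
$$\Prob\{U_r(J,E)\le(1-\delta)\eta\}\le2\exp(-cm\eta^\kappa).$$
\end{lemma}

\begin{proof}
For uniform $a\in\Sph_r$, we have $\max_ia_i^2\to0$ in probability as $r\to\infty$. Choose $r$ so that $\Sph'=\{a\in\Sph_r:\max_ia_i^2\le\kappa/2\}$ has probability at least $1-\delta/2$. Let $U\le U_r(J,E)$ be the U-statistic with kernel $\Prob_a(a\in\Sph',\ x_a\in E)$. Let $Y$ be the same statistic on $b=\lceil r^2\eta^{-\kappa}\rceil$ points. Then $\E Y\ge(1-\delta/2)\eta$.

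Suppose that two $r$-subsets share $j$ points. Rotated points formed from them, with coefficients in $\Sph'$, have correlation $\rho$ with $|\rho|\le j\kappa/2$. By \eqref{eq:hyper}, both lie in $E$ with probability at most $\eta^{2-2|\rho|}\le\eta^{2-j\kappa}$. Two independent random $r$-subsets of $b$ points share exactly $j$ points with probability at most $\binom rj(r/b)^j$. Hence
$$\E Y^2\le\eta^2(1+r\eta^{-\kappa}/b)^r\le3\eta^2.$$
Since $Y\ge0$, we have $\E\,e^{-tY}\le\exp(-t\,\E Y+t^2\,\E Y^2/2)$. Use \eqref{eq:block} with $t=\delta/(6\eta)$ to obtain
$$\Prob\{U\le(1-\delta)\eta\}\le\exp\big(-\lfloor m/b\rfloor\delta^2/24\big).$$
This bound is trivially valid when $m<b$. The result follows from $\lfloor m/b\rfloor\ge m\eta^\kappa/(2r^2)-1$.
\end{proof}

\section{Proofs of the Asymptotic Properties}

\subsection*{Proof of Theorem~\ref{thm:main}}

\emph{Constants.} Put $\delta'=\delta/6$ and $H=2F+2\nu+1$. Let $r_1$ and $c$ be given by Lemma~\ref{lem:local} for $\kappa=1/(4H)$ and $\delta'$. Choose $t_0>0$ so that
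\begin{equation}\label{eq:t0}
t_0\le\min\Big\{\frac w4,\ \frac{w\delta'}{2r_1+2},\ \frac{w\delta'^2}{2F}\Big\}
\end{equation}
and
\begin{equation}\label{eq:t1}
cw\sqrt L\ge12K(F+\nu)\log L\qquad\text{for all }L\ge6K/t_0.
\end{equation}
Put $\beta=t_0/K^2$. Let $r_2$ and $\epsilon$ be given by Lemma~\ref{lem:global} for $M=(F\log K+1)/\beta$, and set
$$\lambda=\epsilon\beta(\beta/2)^{r_2}.$$
We may assume that $\beta m\ge2\max(r_1,r_2)$, since smaller $m$ are covered by enlarging $C$.

For a candidate and a fold $f$, the \emph{cell} $J_{fgl}$ is the set of observations in that fold with $z_i=g$ and $u_i=l$. Condition on all the true labels and fix a candidate. The points of $J_{fgl}$ are then independent draws from $P_g$, and they are independent of $h_f$. Lemmas~\ref{lem:global} and~\ref{lem:local} therefore apply to this cell and the set $\{h_f\ne l\}$, conditionally on $h_f$.

\medskip
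\emph{Step 1: a stable candidate does not split a component.} Call a cell \emph{large} if it has at least $\beta m$ points. Let $\mathcal{E}_1$ be the event that, for every candidate and every large cell with $P_g(h_f\ne l)\ge1/2$,
$$U_{r_2}(J_{fgl},\{h_f\ne l\})>\epsilon.$$
There are at most $K^{Fm+1}(K!)^F$ candidates, each with at most $FK^2$ cells. By Lemma~\ref{lem:global},
$$\Prob(\mathcal{E}_1^c)\le CK^{Fm}e^{-M\beta m}=Ce^{-m}.$$

If $J_{fgl}$ is large, a random $r_2$-subset of $T_{fl}$ lies inside it with probability at least $(\beta/2)^{r_2}$. On $\mathcal{E}_1$, a large cell with $P_g(h_f\ne l)\ge1/2$ therefore forces $\RCV_{r_2}(f)>\lambda$. So every large cell of a stable candidate has $P_g(h_f=l)>1/2$. In each fold, each component $g$ then has at most one large cell.

Each label $l\le k$ has at least one large cell, since $wm/(2K)\ge\beta m$. Hence $k\le G$, which proves the first claim of Part a. If $k=G$, the large cells in fold $f$ define a permutation $\tau_f$ of $[G]$. The other cells are not large, so
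\begin{equation}\label{eq:df}
d_f:=\#\{i\text{ in fold }f:\ u_i\ne\tau_f(z_i)\}\le K^2\beta m=t_0m.
\end{equation}

\medskip
\emph{Step 2: the true labelling is stable.} Let $\mathcal{E}_0$ be the event that the frequency of each component $g$ in each fold is within $t_0$ of $\pi_g$. Then $\Prob(\mathcal{E}_0^c)\le Ce^{-m/C}$. On $\mathcal{E}_0$, we obtain a candidate by taking $k=G$, $u=z$, and permutations $\sigma_f$ that attain the errors of the trained classifiers. Denote its classifiers by $h_f^*$ and its value of \eqref{eq:S} by $S^*$.

Each $h_f^*$ is independent of fold $f$, and its error has the law of $\varepsilon_n$. Given the labels and $h_f^*$, the $g$th U-statistic in \eqref{eq:rcv} has mean $P_g(h_f^*\ne g)$ for every order $r$. Averaging over the labels in fold $f$ gives
\begin{equation}\label{eq:Sstar}
\E(S^*\one_{\mathcal{E}_0})\le(1+\delta')\,\E\,\varepsilon_n.
\end{equation}

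On $\mathcal{E}_0$, the weight of component $g$ in \eqref{eq:rcv} is at most $5\pi_g/4$. If $\err(h_f^*)\le\lambda/2$, the conditional mean of $\RCV_{r_2}(f)$ is therefore at most $5\lambda/8$. By the inequality of Hoeffding (1963), each U-statistic exceeds its mean by more than $\lambda/4$ with probability at most $\exp\{-\lfloor wm/(2r_2)\rfloor\lambda^2/8\}$.

Let $\mathcal{E}_2$ be the event that $\mathcal{E}_0$ holds and the true candidate is stable. We have shown that
$$\Prob(\mathcal{E}_2^c)\le Fq_n+Ce^{-m/C}.$$
On $\mathcal{E}_1\cap\mathcal{E}_2$ we have $\hat G=G$. This completes Part a.

\medskip
\emph{Step 3: uniform bounds near the true labelling.} For integers $1\le d\le t_0m$, put
$$L_d=6Km/d,\qquad\theta_d=L_d^{-H}.$$
Note that $\theta_d\le d/m\le t_0$. Condition on true labels in $\mathcal{E}_0$. Let $\mathcal{C}_d$ consist of the candidates with $k=G$, each paired with permutations $\tau_1,\ldots,\tau_F$ of $[G]$ for which all the counts $d_f$ in \eqref{eq:df} are at most $d$. This set depends only on the labels, and
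$$|\mathcal{C}_d|\le\Big\{(K!)^2\binom mdK^d\Big\}^F\le CL_d^{Fd}.$$

For a member of $\mathcal{C}_d$, write $J_{fg}=J_{f,g,\tau_f(g)}$ and $\eta_{fg}=P_g\{h_f\ne\tau_f(g)\}$. We have $|J_{fg}|\ge(\pi_g-2t_0)m\ge wm/2$. Consider the following two statements, for all $f$ and $g$.
\begin{enumerate}[(i)]
\item If $\eta_{fg}>\theta_d^2$, then $U_{r_1}(J_{fg},\{h_f\ne\tau_f(g)\})\ge(1-\delta')\eta_{fg}$.
\item If $\max_g\eta_{fg}\le\theta_d$, then $h_f(x_i)\ne\tau_f(z_i)$ for fewer than $d/2$ points of fold $f$.
\end{enumerate}
By Lemma~\ref{lem:local} and \eqref{eq:t1}, an instance of (i) fails with probability at most
$$2\exp\big(-cwmL_d^{-1/2}/2\big)\le2L_d^{-(F+\nu)d}.$$
Given $h_f$, the count in (ii) is a sum of independent indicators with mean at most $m\theta_d$. By the Chernoff bound, an instance of (ii) fails with probability at most
$$(2em\theta_d/d)^{d/2}\le(L_d\theta_d)^{d/2}=L_d^{-(F+\nu)d}.$$

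Let $\mathcal{E}_3$ be the event that (i) and (ii) hold for every $d$ and every member of $\mathcal{C}_d$. The function $d\mapsto d\log L_d$ has derivative $\log L_d-1\ge1$. A union bound thus gives
$$\Prob(\mathcal{E}_0\setminus\mathcal{E}_3)\le C\sum_dL_d^{-\nu d}\le CL_1^{-\nu}\sum_{d\ge1}e^{-(d-1)}\le C'm^{-\nu}.$$

\medskip
\emph{Step 4: the error of the selected candidate.} Work on $\mathcal{E}_1\cap\mathcal{E}_2\cap\mathcal{E}_3$. The selected candidate has $k=G$ and $S\le S^*$. With the permutations from Step 1, it belongs to $\mathcal{C}_d$ for $d=\max(1,d_1,\ldots,d_F)\le t_0m$.

The cluster $T_{f,\tau_f(g)}$ has weight at least $\pi_g(1-2t_0/w)$ in \eqref{eq:rcv}. At most $t_0m$ of its points lie outside $J_{fg}$, so a random $r_1$-subset lies inside $J_{fg}$ with probability at least $1-2r_1t_0/w$. By \eqref{eq:t0} and (i),
\begin{equation}\label{eq:lower}
\RCV_{r_1}(f)\ge(1-\delta')^2\sum_g\pi_g\eta_{fg}\one\{\eta_{fg}>\theta_d^2\}.
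\end{equation}
Since $\err(h_f)\le\sum_g\pi_g\eta_{fg}$, it follows that
\begin{equation}\label{eq:avg}
\frac1F\sum_f\err(h_f)\le(1-\delta')^{-2}S+\theta_d^2.
\end{equation}
There are three cases for the last term.
\begin{itemize}
\item If every $d_f$ is zero, then $d=1$ and $\theta_d^2\le m^{-\nu}$.
\item If some $\eta_{fg}>\theta_d$, then \eqref{eq:lower} gives $\theta_d\le2FS/w$.
\item Otherwise, some fold has $d_f=d$, and (ii) applies to it. On that fold, $u$ disagrees with $\tau_f(z)$ at $d$ points, whereas $h_f$ disagrees with $\tau_f(z)$ at fewer than $d/2$. So $\RCV_1(f)\ge d/(2m)$, and $\theta_d\le d/m\le2FS/\delta'$.
\end{itemize}
In the last two cases, \eqref{eq:t0} gives $\theta_d^2\le t_0\cdot2FS/(w\delta')\le\delta'S$. In every case, therefore, \eqref{eq:avg} yields
$$\frac1F\sum_f\err(h_f)\le\{(1-\delta')^{-2}+\delta'\}S^*+m^{-\nu}.$$
For $\delta'\le1/6$, we have $\{(1-\delta')^{-2}+\delta'\}(1+\delta')\le1+6\delta'$. Take expectations, use \eqref{eq:Sstar}, and bound the error by $1$ outside $\mathcal{E}_1\cap\mathcal{E}_2\cap\mathcal{E}_3$. This proves Part b. \qed

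\subsection*{Proof of Corollary~\ref{cor:minimax}}

The first inequality holds because labels can be ignored. For the second, choose $F$ with $1/(F-1)\le\delta/2$, and put $m=\lceil n/(F-1)\rceil$. Then $Fm\le N$ for all large $n$, and smaller $n$ are absorbed in $C$. Take a learner whose maximal risk is within $n^{-\nu}$ of $R_n^{\rm lab}$, and let it ignore any surplus training points. Apply Part b, using $q_n\le2\E\,\varepsilon_n/\lambda$.

To label the sample itself, divide it into a fixed number of nearly equal parts $V_0,V_1,\ldots$. Choose this number so that, for large $n$, removing any two parts leaves at least $(1+\delta/2)n$ points. For each $j\ge1$, fit a classifier as above without $V_0\cup V_j$, and apply it to both parts. Align each fit with the first by the permutation that maximizes their agreement on $V_0$.

Suppose that every component makes up at least $w/2$ of $V_0$, and that every fit mislabels at most $w/10$ of it. The correct alignment then has disagreement at most $w/5$. An alignment that is wrong on some component has disagreement at least $3w/10$. So all the alignments are correct. By the inequalities of Hoeffding and Markov, the supposition fails with probability at most $C(R_n^{\rm lab}+n^{-\nu})$. This gives the bound on the expected proportion of errors. The last claim follows from Markov's inequality with $\nu=2$. \qed

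\subsection*{Proof of Theorem~\ref{thm:list}}

Condition on the classifiers, and let $I(h)$ be the probability of \eqref{eq:event}. If this event occurs and all four points are classified correctly, then they come from one component and $x_a$ is misclassified. Given the labels, $x_a$ has the law of that component. Hence $I(h)\le5\err(h)$.

For a lower bound, let $l(g)$ be a most probable label under $P_g$. Put
$$\eta_g=P_g\{h\ne l(g)\},\qquad s(h)=\sum_g\pi_g\eta_g.$$
Since $1-\eta_g\ge1/K\ge w$, Lemma~\ref{lem:iso} and Jensen's inequality give
$$I(h)\ge2^{-10}\sum_g\pi_g^4w^7\eta_g^2\ge2^{-10}w^{10}s(h)^2.$$

The statistic $\hat I(h)$ is a mean of $m/4$ independent indicators. By the Chernoff and Hoeffding bounds, the following hold for all $B$ classifiers, except with probability at most $3BK\exp(-\lambda_0m/24)$:
\begin{itemize}
\item if $I(h)>2\lambda_0$, then $\hat I(h)>\lambda_0$;
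\item if $I(h)\le\lambda_0/2$, then $\hat I(h)\le\lambda_0$;
\item the frequency of each label is within $w/8$ of its probability.
\end{itemize}
On this event, a classifier with $\hat I(h)\le\lambda_0$ has $s(h)\le w/8$. A label outside $\{l(1),\ldots,l(G)\}$ then has frequency at most $w/4$, so $k(h)\le G$.

If $\err(h)\le\lambda_0/10$, then $I(h)\le\lambda_0/2$, so $\hat I(h)\le\lambda_0$. Moreover, $G$ labels of $h$ have probability at least $7w/8$, and hence frequency at least $3w/4$. Thus $k(h)=G$. \qed

\end{document}
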